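# Pure fixed-charge flows with few fixed charges per minimal cut: optimization and LP formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed-charge transportation is polynomially solvable on a path and NP-hard on a star. We show that this contrast extends to arbitrary capacitated single-commodity networks in the pure fixed-charge model, where some arcs carry a fixed charge and there are no unit costs.

The bond number of a network is the largest number of fixed-charge arcs in an inclusion-minimal cut. For every fixed *k*, we give a polynomial-time algorithm for networks of bond number at most *k*, and a polynomial-size extended formulation for the convex hull of their feasible setup vectors. Capacities and demands are encoded in binary, and no other assumption is made on the graph. Hence a minor-closed class of networks is polynomially solvable if it omits some single-node flow network, and NP-hard otherwise. The restriction to the pure model is necessary: with unit costs and profits, the problem is NP-hard at bond number two. The proof builds on two known structure theorems for graphs without a rooted $K_{2,t}$ minor.

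**Keywords:** mixed-integer programming, fixed-charge network flow, extended formulation, rooted minor.

**MSC Classification:** 90C11, 90C27, 90C35, 05C83, 68Q25

## 1 Introduction

An instance of the pure fixed-charge flow problem (PFC) consists of a directed graph $G=(V,E)$, net demands $b_v$, capacities $a_e$, and a set $F\subseteq E$ of *marked* arcs. A marked arc must be opened, at a charge $f_e$, before it can be used. The other arcs form an existing network that is free to use. The problem is

$$\min\ \sum_{e\in F} f_ey_e, \tag{1}$$

$$x(\delta^-(v))-x(\delta^+(v))=b_v\qquad \forall v\in V, \tag{2}$$

$$0\le x_e\le a_ey_e,\quad y_e\in\{0,1\}\qquad \forall e\in F, \tag{3}$$

$$0\le x_e\le a_e\qquad \forall e\in E\setminus F. \tag{4}$$

We denote by $Y^{PFC}$ the set of feasible vectors $y$.

A *bond* is an inclusion-minimal nonempty cut of the underlying undirected graph. The *bond number* $\beta(G,F)$ is the largest number of marked arcs in a bond. Equivalently, it is the largest number of marked arcs between two disjoint connected vertex sets. Summing (2) over one side of a bond gives a single-node flow relaxation [PvRW85], and $\beta$ is the largest number of binary variables in such a relaxation.

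Van Vyve [VV13] gave an algorithm and a convex hull description for fixed-charge transportation on a path. He asked how the analysis extends to other graph structures, and how it can be reconciled with the single-node flow set, which corresponds to a star. His path has bond number two, while a star with $m$ edges has bond number $m$. Our main result shows that, in the pure model, a bound on this one parameter is enough for tractability.

**Theorem 1** *For every fixed $k$, PFC can be solved in polynomial time on networks with $\beta(G,F)\le k$. For these networks, $\operatorname{conv}(Y^{PFC})$ has a linear programming extended formulation of polynomial size.*

The number of marked arcs, the number of free arcs in a cut, the treewidth and the genus may all be unbounded. The degree of the polynomial depends on $k$, and we do not estimate it. The theorem does not contain the results of [VV13], which allow unit profits. Proposition 3 shows that no theorem of this generality can allow them, unless P = NP.

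Carr et al. [CFLP00] used the size of a largest bond to bound the approximation ratio of an algorithm for capacitated network design. Exact results around [VV13] include a pseudo-polynomial algorithm on trees [AVV17], the formulations of Conforti et al. [CDSEW09] for mixed-integer difference constraints, and Zambelli's polynomial algorithm for those systems [Zam26].

On the structural side, the closest work is that of Aprile et al. [AFJ+25]. They decompose graphs without a rooted $K_{2,t}$ minor in order to solve a different class of integer programs. Their pieces embed in a surface only after a few vertices are deleted, and the surface may be non-orientable. Both features obstruct a reduction to difference constraints, and removing them is the main work of this paper.

Section 2 relates the bond number to transportation problems and establishes the limits of Theorem 1. Section 3 treats subnetworks with a small boundary. Section 4 solves the problem on a surface. Section 5 proves the structural result that leads to this case. Section 6 proves Theorem 1, and Section 7 lists open questions.

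**Notation.** Graph-theoretic terms refer to the underlying undirected graph. For $K\subseteq V$, $N(K)$ is the set of neighbours of $K$ outside $K$, and $E(K)$ is the set of edges with an end in $K$. A *root* is an end of a marked edge. "Bounded" means bounded in terms of the fixed parameters. "Genus" means Euler genus. We use [MT01] for standard facts on embeddings. In particular, adding an edge or identifying two vertices raises the genus by at most two, and an embedding of bounded genus can be found in polynomial time [Moh99].

## 2 Fixed-charge transportation and the bond number

Consider transportation on a bipartite graph, with lower and upper bounds on the amount handled at each depot and client. Joining every node to one new vertex by an unmarked arc gives a flow network. Its bond number is the largest number of marked edges leaving a connected set of the bipartite graph. This is at most two for a path or a cycle, and it is $m$ for a star with $m$ marked edges.

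**Example 1** *Mark the edges on the outer face of a plane grid. A bond is a cycle of the dual graph, so $\beta=2$. More generally, a plane network whose marked edges lie on $r$ faces has $\beta\le 2r$.*

A class of pairs $(G,F)$ is *minor-closed* if it is closed under deleting and contracting edges and deleting vertices, with the remaining edges keeping their marks. Orientations and numerical data are arbitrary.

**Corollary 2** *If $\beta$ is bounded on a minor-closed class, then PFC has a polynomial algorithm and polynomial-size extended formulations on that class. Otherwise it is NP-hard on the class and has no such formulations.*

**Proof.** The first assertion is Theorem 1. If $\beta$ is unbounded, the class contains, for every $m$, two vertices joined by $m$ marked edges. There PFC is the minimum knapsack problem. This problem is NP-hard, and its polytopes have superpolynomial extension complexity [PVV13]. ■

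**Proposition 3** *If unit costs of arbitrary sign are added to (1), the problem is NP-hard on networks with $\beta\le2$.*

**Proof.** Let positive integers $\alpha_1,\dots,\alpha_n$ with sum $T$ be an instance of PARTITION, and let $M=2T$. We use two gadgets.

A *diamond* has unmarked arcs $AC,AD,CB,DB$ of capacity $M$, the first two with unit cost 1. Suppose $p$ units enter at $A$ and leave at $B$, while $q$ units, of either sign, enter at $C$ and leave at $D$. This costs $p$, requires $p\ge|q|$, and is feasible if $p=|q|\le M$.

A *switch* has two parallel arcs. One is unmarked, with flow in $[-M,M]$ and unit cost 1; it can be written as two opposite arcs. The other is marked, with capacity $2M$, unit cost $-1$ and charge $2M$. Sending $q$ units through a switch costs at least $-|q|$, and this cost is attained if $|q|\le M$.

Stage $i$ has two diamonds $A_iB_iC_iD_i$ and $A_i'B_i'C_i'D_i$, and two switches in series from $C_i'$ to $C_i$. The vertex between the switches has demand $\alpha_i$, and $D_i$ has supply $\alpha_i$. Identify $A_i'$ with $B_{i+1}$ and $B_i'$ with $A_{i+1}$. Give $A_1,A_n'$ supply $T$ and $B_1,B_n'$ demand $T$.

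The switches of stage $i$ carry $q_i$ and $q_i+\alpha_i$. Its diamonds carry $p_{i-1}$ and $p_i$, where $p_0=p_n=T$. The cost is at least
$$\sum_i\big(p_{i-1}-|q_i|\big)+\sum_i\big(p_i-|q_i+\alpha_i|\big)\ \ge\ 0 .$$
Cost zero is attainable exactly when we can have $p_i=p_{i-1}\pm\alpha_i$ for all $i$, that is, when the PARTITION instance is solvable.

Suppose a bond contains three switches, the middle one in stage $i$. Removing that switch and $D_i$ separates the other two. But the side of the bond avoiding $D_i$ is connected and meets both of them, a contradiction. ■

A *rooted $K_{2,t}$* consists of disjoint connected sets $X_1,X_2$ (the *hubs*) and $Y_1,\dots,Y_t$, where each $Y_i$ contains a root and is adjacent to both hubs.

**Lemma 4** *A 2-connected network with a rooted $K_{2,t}$ has $\beta\ge t/3$.*

**Proof.** Enlarge the $t+2$ sets until they partition $V$, and choose a marked edge $e_i$ with an end in $Y_i$. We give $Y_i$ a *partner* among the other sets, with the following property. Whichever hub contains the partner, $Y_i$ can be distributed between the hubs so that they stay connected and $e_i$ joins them.

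If $e_i$ has an end outside $Y_i$, the set containing that end is a partner. Otherwise let $B$ be the set of vertices of $Y_i$ with a neighbour outside $Y_i$. By 2-connectivity, $G[Y_i]$ has two disjoint paths from the ends of $e_i$ to $B$. Linkable sets form a matroid, so one path can be chosen to end at a neighbour of $X_1$. Extend the paths to a partition of $Y_i$ into connected sets $Y'$ and $Y''$, with $Y'$ adjacent to $X_1$. If $Y''$ is adjacent to $X_2$, any partner will do. If not, $Y'$ is adjacent to both hubs, and any other set adjacent to $Y''$ is a partner.

The partner graph has out-degree at most one, so it has a stable set of at least $t/3$ sets $Y_i$. Merge all the other sets $Y_j$ into $X_1$, and distribute those of the stable set. ■

## 3 Building blocks: tables and patches

From now on we solve a slightly more general *list problem*. Each marked edge has a list of closed bounded intervals, each with a cost of arbitrary sign. Each unmarked edge has one interval, of cost zero. An *option* is a constraint $x_e\in I$ with $I$ in the list of a marked edge $e$. A *design* selects one option for each marked edge. We seek a cheapest design for which (2) has a solution within the intervals. PFC uses the intervals $[0,0]$ and $[0,a_e]$.

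Let $A\subseteq E$, and let $X\subseteq V$ contain all vertices incident with both $A$ and $E\setminus A$. A vector $\xi\in\mathbb R^X$ is *feasible* for a design of $A$ if some flow on $A$ obeying the design has net inflow $\xi_v$ at each $v\in X$, and $b_v$ at the other vertices of $A$. Let $h_A(\xi)$ be the least cost of such a design, or $+\infty$ if there is none.

**Lemma 5** *Let $\beta\le k$ and let $|X|$ be bounded. In polynomial time one can compute a set $\Lambda$ such that the feasible vectors of each design, if there are any, are described by the balance equation on $\xi(X)$ and by inequalities $\xi(Y)\le\lambda_Y$, with $Y\subseteq X$ and $\lambda_Y\in\Lambda$.*

**Proof.** Let $[l_e,u_e]$ be the intervals of a design admitting a flow $x^0$ with boundary vector $\xi^0$. Take all cuts within $A$. By Hoffman's circulation theorem, we can take
$$\lambda_Y=\min\{\kappa(S):S\cap X=Y\},\qquad \kappa(S)=u(\delta^-(S))-l(\delta^+(S))-b(S\setminus X).$$

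Choose a minimizer $S$ with the fewest cut edges. The difference $\kappa(S)-\xi^0(Y)$ is a sum of residual capacities of $x^0$, one for each cut edge. If a component of either side misses $X$, moving it to the other side only removes terms from this sum. So every component incident with a cut edge meets $X$. Two components are joined by at most $k$ marked edges, so the cut has at most $k|X|^2$ marked edges.

Enumerate $Y$, these marked edges, their directions across the cut and their intervals. Minimizing $\kappa$ over the sets $S$ with exactly this pattern is a minimum cut problem. Put all the resulting values in $\Lambda$. ■

Thus $h_A$ is constant on each relatively open cell of an arrangement of polynomially many hyperplanes in bounded dimension. The *table* of $A$ lists these cells and their values. To compute it, it suffices to evaluate $h_A$ at one point of each cell.

Tables of disjoint edge sets over the same $X$ can be combined in polynomial time. Indeed,
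$$h_{A\cup A'}(\xi)=\min_{\xi'}\ h_A(\xi')+h_{A'}(\xi-\xi'), \tag{5}$$
and the minimum is found by testing pairs of cells. The cells of $A\cup A'$ come directly from Lemma 5, so repeated combination does not inflate their number or their encoding length.

A *patch* is a set of unmarked edges together with at most three *terminals*, which include all the vertices it shares with other edges. Every proper nonempty set of terminals is a singleton or the complement of one. So the feasible vectors of a patch are described by the balance equation and by bounds on each coordinate. Unless it makes the instance infeasible, a patch can therefore be replaced by an unmarked star on its terminals.

Let $G^\rho$ be obtained from $G$ by subdividing each marked edge and joining the new vertices to one extra vertex $\rho$. A network is *$c$-flat* if replacing some edge-disjoint patches by stars gives a network $G_1$ such that $G_1^\rho$ has genus at most $c$.

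## 4 Networks on a surface

**Proposition 6** *For fixed $c$, the list problem can be solved in polynomial time on $c$-flat networks whose patches are given.*

Replace the patches by stars and treat each component separately. We may assume $F\neq\emptyset$. An embedding of $G^\rho$ induces a cellular embedding of $G$ in a surface $\Sigma$ of genus $g\le c$. Call a face *special* if it receives an edge from $\rho$. An edge joining two distinct faces raises the genus of an embedding by two, so there are at most $c+1$ special faces. Every marked edge lies on one of them.

We use face potentials and homology coordinates, as in [Has81, CEN12]. Orient each face $\Phi$, and let $\partial\Phi$ be the circulation along its boundary. The solutions of (2) are
$$x=x^0+\sum_j s_j\gamma_j+\sum_\Phi u_\Phi\,\partial\Phi , \tag{6}$$
where the $\gamma_j$ are at most $g$ cycles, independent modulo face boundaries. If $\Sigma$ is orientable, set $u_\Phi=0$ on one special face. The representation is then unique.

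Let $P$ be the polytope of pairs $(s,u)$ for which each $x_e$ lies in the convex hull of its intervals. Fix an optimal design $\sigma$, and let $P(\sigma)\subseteq P$ be the part satisfying its options. Let $\tau\in\mathbb R^d$ consist of $s$ and the special potentials. The dimension $d$ is bounded.

For a *signed face* $a=\pm\Phi$, write $u_a=\pm u_\Phi$. Once $s$ is fixed, every edge satisfies $x_e=\text{const}+u_b-u_a$ for some signed faces $a,b$. We *link* $a$ to $b$, and $-a$ to $-b$. The links form the orientation double cover of the dual graph. Thus a walk from $-a$ to $a$ projects to a one-sided closed dual walk. Each bound on $x_e$ has the form $u_b\ge u_a+\mu$, and can also be written as its *mirror* $u_{-a}\ge u_{-b}+\mu$.

Suppose that $s$ and the potentials of some faces, including the special ones, have been *fixed*. Call the other faces *free*. A *chain* is a walk $a_0,\dots,a_r$ along links, with $a_1,\dots,a_r$ free, together with inequalities $u_{a_i}\ge u_{a_{i-1}}+\mu_i$ of $P(\sigma)$. Only its first inequality can come from an option.

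**Lemma 7** *Suppose $P(\sigma)$ has a point with the fixed values. Let $a$ be free, and let $m_a$ be the minimum of $u_a$ over these points. Then $u_a\ge m_a$ follows by summing a chain that ends at $a$ and starts either at a fixed face or at $-a$.*

**Proof.** At a minimizer, let $T$ be the set of signed faces from which a tight chain leads to $a$, including $a$ itself. We are done if $T$ contains a fixed face. If it contains both $w$ and $-w$, mirror the chain from $-w$ and append the chain from $w$. This gives a tight chain from $-a$ to $a$.

Otherwise, decrease $u$ slightly on $T$, and hence increase it on $-T$. The definition of $T$, applied to each tight inequality and its mirror, shows that feasibility is preserved. This contradicts minimality. ■

When $u_a=m_a$, all inequalities of this chain are tight, so all potentials on it are determined.

We now build a search tree of polytopes with root $P$. A *move* from $Q$ adds at most $2d$ options, and then lexicographically minimizes at most $d+1$ signed coordinates. The set of minimizers is a child of $Q$. Each node has polynomially many children. Call $Q$ *orientable* if $\tau$ is constant on $Q$ and the faces with nonconstant potential support no one-sided closed dual walk.

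**Lemma 8** *Some node of bounded depth is orientable and meets $P(\sigma)$.*

**Proof.** *The first move.* For fixed $\tau$, the solutions are closed under the coordinatewise median of three points, and each option restricts at most one coordinate to an interval. Therefore options that are pairwise satisfiable are jointly satisfiable. This is the usual majority argument: by induction, take three solutions, each satisfying all the options but a different one, and form their median.

It follows that the projection of $P(\sigma)$ on $\tau$ is the intersection of the projections defined by pairs of options of $\sigma$. Let $\tau^*$ be its lexicographic minimum. Apply Helly's theorem to these projections and the convex set $\{\tau:\tau<_{\rm lex}\tau^*\}$. It shows that at most $d$ pairs already give the minimum $\tau^*$. So one move fixes $\tau=\tau^*$.

*Later moves.* We maintain a node meeting $P(\sigma)$ and a set of fixed faces with constant potentials. The node is defined by $P$, some options of $\sigma$, and the values of $s$ and the fixed potentials. Let $\Gamma$ be the dual subgraph induced by the fixed faces.

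Closed dual walks, and dual walks with both ends in $\Gamma$, have classes in $H_1(\Sigma,\Gamma;\mathbb Z_2)$. Call a walk *essential* if its class is nonzero. A one-sided closed walk on free faces is essential, since it has odd self-intersection and does not meet any cycle of $\Gamma$.

Suppose there is such a walk $C$, through a free face $\Phi$. We claim that one move fixes all the faces of some essential walk.

If Lemma 7 gives a chain from $-a$ to $a$ for some $a$, minimize $u_a$. Otherwise each free $a$ has a chain $\Pi_a$ from $\Gamma$. Let $\Pi_a$ be trivial when $a$ is fixed. Then some link $ab$ makes the projection of $\Pi_a+ab+\Pi_b$ essential. To see this, suppose all these classes vanish. Summing along a lift of $C$ gives
$$[\Pi_\Phi+C+\Pi_{-\Phi}]=0 .$$
Summing along the two lifts of a dual path $W$ from $\Phi$ to $\Gamma$ gives $[\Pi_\Phi+W]=[\Pi_{-\Phi}+W]=0$. Hence $[C]=0$, a contradiction.

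Take such a link, with $a$ free. Add the at most two options used by $\Pi_a$ and $\Pi_b$, minimize $u_a$, and then minimize $u_b$. There are two cases.

- Suppose $b$ is fixed, or the values $m_a,m_b$ are attained together in $P(\sigma)$. Then the move fixes both chains, and hence the essential walk.
- Otherwise, the minimum of $u_b$ subject to $u_a=m_a$ is some $m'>m_b$. If $b=-a$, the link itself projects to a one-sided loop, whose face is now fixed. If not, apply Lemma 7 with $a$ also fixed. The resulting chain starts at $-a$, since any other start would prove $u_b\ge m'$ without assuming $u_a\le m_a$. The move fixes this chain. Together with the link $ba$, it projects to a one-sided closed walk on previously free faces.

In each case the chains show that the move has the same minima as it would have within $P(\sigma)$. So the child meets $P(\sigma)$, and the claim holds. Add the faces of the essential walk to $\Gamma$.

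Let $r\le g$ be the dimension of the image of $H_1(\Gamma;\mathbb Z_2)$ in $H_1(\Sigma;\mathbb Z_2)$, and let $p$ be the number of components of $\Gamma$. If the walk joins two components, $p$ decreases. Otherwise $r$ increases, and $p$ increases by at most one. Thus $2(g-r)+p$ decreases at every move. It is initially at most $3c+1$. ■

**Proof of Proposition 6.** Enumerate the tree to the depth given by Lemma 8. At an orientable node $Q$, regard all constant potentials as fixed. The free faces can be reoriented so that all constraints are bounds or difference constraints.

Let $L_\Phi$ consist of the minima of $u_\Phi$ over $Q$ with at most one option added. If $Q\cap P(\sigma)$ is nonempty, it has a coordinatewise least point. By Lemma 7, this point satisfies $u_\Phi\in L_\Phi$ for each free $\Phi$.

Restrict each $u_\Phi$ to $L_\Phi$, and introduce binary variables $z_{\Phi,\lambda}$ meaning $u_\Phi\ge\lambda$, as in [HN94, VV13]. The constraints become inequalities $z\le z'$ and fixings. A marked edge pays for the cheapest interval containing its flow, and this cost depends on at most one free potential. It is therefore linear in $z$. A value covered by no interval is excluded by equating consecutive variables, or by a fixing. The resulting system is totally unimodular and can be solved as a linear program.

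Every solution found gives a feasible design, and the node of Lemma 8 gives an optimal one. ■

## 5 The structure of networks of bounded bond number

Given $X\subseteq V$, call a vertex set *heavy* if it contains more than half of $X$.

**Proposition 9** *For every $k$ there are a constant $c$ and a polynomial algorithm with the following property. Given a simple 3-connected network with $\beta\le k$ and a set $X$, it finds $S$ with $|S|\le c$ such that, if $G-S$ has a heavy component $K$, then $E(K)$ is unmarked or $c$-flat. In the latter case it also finds the patches.*

Throughout this section $t=3k+1$, so $G$ has no rooted $K_{2,t}$ by Lemma 4. We use three known results. We state only the part of the first that we need.

**Theorem A** [AFJ+25] *For every $t$ there is $\ell$ such that a 3-connected rooted graph with no rooted $K_{2,t}$ has a rooted tree-decomposition, computable in polynomial time, with the following properties. Adjacent bags share at most $\ell$ vertices. For each bag $B$, all but at most $\ell$ children are leaves whose roots lie in $B$. Moreover, each bag $B$ satisfies one of the following:*

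*(a) $|B|\le\ell$;*

*(b) $B$ is a leaf whose roots lie in its parent;*

*(c) after making the intersection with each child a clique and deleting at most $\ell$ vertices, $G[B]$ embeds in a surface of genus at most $\ell$ with its roots on at most $\ell$ faces.*

**Theorem B** ([FKS+25]; planar case [BM02]) *For all $g,t$ there are $w,f$ such that the following holds. If a 3-connected rooted graph with no rooted $K_{2,t}$ is embedded in the sphere, or in a surface of genus at most $g$ with face-width at least $w$, then its roots lie on at most $f$ faces.*

**Theorem C** (two paths theorem; see [RS90, KTW18]) *Suppose a graph has distinct vertices $a,b,z,b'$ and no two disjoint paths joining $a$ to $z$ and $b$ to $b'$. Then its edges can be partitioned into patches, in which these four vertices occur only as terminals, so that replacing the patches by stars gives a graph drawn in a disc with $a,b,z,b'$ on the boundary in this order. The paths or the patches can be found in polynomial time.*

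### 5.1 An embedded core

For disjoint $Z,U\subseteq V$, a *bridge* is a component of $G-Z-U$. Its *feet* are its neighbours in $U$. The *torso* $H$ is the simple graph on $U$ in which two vertices are adjacent if they are adjacent in $G$ or are feet of the same bridge. The vertices in $U$ of any path of $G-Z$ form a path of $H$.

**Lemma 10** *In polynomial time we can find either a set $S$ as in Proposition 9, or sets $Z,U$ such that:*

*(i) $|Z|$ is bounded and no bridge is heavy;*

*(ii) $H$ is 3-connected and embedded with bounded genus. Its faces are bounded by induced nonseparating cycles, any two of which share at most a vertex or an edge. The feet of a bridge, if any, form a vertex, an edge or a facial triangle;*

*(iii) the roots in $U$ lie on a bounded number of faces, called root faces, and the bridges containing roots have a bounded number of feet in total.*

**Proof.** Every tree-decomposition has a bag $B$ such that $G-B$ has no heavy component. Take such a bag in Theorem A. In case (a), let $S=B$. In case (b), let $S$ be the intersection of $B$ with its parent; a heavy component then contains no root.

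In case (c), let $Z_0$ consist of the deleted vertices and the intersections of $B$ with its parent and its at most $\ell$ exceptional children. Let $U_0=B\setminus Z_0$, with torso $H_0$. No bridge with a foot contains a root. Adding to $H_0$ a vertex adjacent to all its roots gives a graph of genus at most $3\ell$. We use only this property of the deleted vertices, so they can be found by enumeration. Since the genus of $K_{3,n}$ tends to infinity, $H_0$ has no rooted $K_{2,t_0}$ for some bounded $t_0$. Take $w\ge4$ and $f$ from Theorem B for $3\ell$ and $t_0$.

Starting from $Z_0,U_0$, repeat the first applicable operation.

1. Suppose $H$ has a separator of size at most two, or a separating triangle. Choose one, $T$, of minimum size. If $G-Z-T$ has no heavy component, stop with $S=Z\cup T$. Otherwise the heavy component meets $U$ in a component $H_1$ of $H-T$. Replace $U$ by $T\cup V(H_1)$.
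2. Suppose a minimum-genus embedding of $H$ has a noncontractible curve meeting $H$ only in fewer than $w$ vertices. Move these vertices from $U$ to $Z$.

Neither operation creates a heavy bridge. If $|U|\le4$ at any time, stop with $S=Z\cup U$. Each new torso is a minor of the previous one. After operation 2, every component of the torso has smaller genus, so this operation occurs at most $3\ell$ times. This proves (i).

At the end, $H$ is 3-connected, and it is planar or has face-width at least four. The assertions on faces in (ii) are then standard [MT01, Section 5.5]. Every triangle is contractible and nonseparating, and hence facial. Since $|U|>4$, $H$ contains no $K_4$. This proves (ii).

For (iii), form $H'$ by placing a new root inside each facial triangle that is the foot set of a bridge containing a root, and joining it to the triangle. Each such bridge contains a root of $H_0$. Also, every edge of $H$ not in $H_0$ was created by operation 1, and is the foot set of a two-footed bridge. Thus $H'$ is a rooted minor of $H_0$. By Theorem B its roots lie on at most $f$ faces. This bounds both the number of root faces and the number of these triangles.

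A bridge with one or two feet has a neighbour $z\in Z$, because $G$ is 3-connected. Fix $z$ and consider such bridges that contain roots. If $t$ of them have one foot, they give a rooted $K_{2,t}$. Its hubs are $z$ and the union of $U$ with the other bridges that have feet. If their foot sets include $3t$ distinct edges, then by 3-edge-connectivity some $t$ of these edges can be deleted without disconnecting $H$, and the same construction applies. This proves (iii). ■

Fix such $Z$ and $U$, and let $g$ be the genus of the embedding. We identify faces with their boundary cycles when no confusion can arise. Subdivide each unmarked edge between $Z$ and $U$, so that it becomes a bridge with one foot.

**Observation 1** *Let disjoint connected sets of $H$ be given, one of them designated as a hub. Add each bridge to the set containing more than half of its feet. If there is no such set, add it to the hub if it has a foot there. The resulting sets are disjoint and connected in $G$, and all adjacencies to the hub are preserved.*

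This holds because a bridge has at most three feet.

### 5.2 The neighbours of a deleted vertex

For $z\in Z$, a *$z$-bridge* is a bridge that is adjacent to $z$, has a foot and contains no root. A $z$-bridge $D$ *fits* a face $\Phi$ in either of two cases:

- all feet of $D$ lie on $\Phi$;
- $D$ has feet $b,b'\in\Phi$ and $a\notin\Phi$, and no $z$–$a$ path with interior in $D$ is disjoint from a $b$–$b'$ path with interior outside $U\cup Z$.

In the second case, $bb'$ is not an edge of $G$, and no other bridge has both $b$ and $b'$ as feet.

Contract each bridge of $G-Z$ to a vertex. A family of bridges is *linked* if there are disjoint paths in this graph from all its members to roots in $U$. The linked families are the independent sets of a matroid.

**Lemma 11** *There is a bounded number $N$ such that, among any $N$ linked $z$-bridges, three fit a common face.*

**Proof.** Suppose each face is fitted by at most two of the bridges. We construct a rooted $K_{2,t}$. Below, "many" means a number that tends to infinity with $N$.

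If $t+1$ of the bridges share a foot $v$, then $t$ of their paths avoid $v$. They give a rooted $K_{2,t}$ with hubs $z$ and $v$. So many bridges $D_i$ have disjoint foot sets. Let $P_i\subseteq U$ consist of the feet of $D_i$ and the vertices in $U$ of its path. This set is connected in $H$. The feet of one bridge meet at most two other paths, so many of the $P_i$ are disjoint. Many of these have a root on the same root face $\Phi_0$.

Let $M$ be a constant, large in terms of $g$ and $t$. We claim that, possibly after enlarging the $P_i$, one of the following holds.

1. There are $t$ sets $P_i$, each meeting $\Phi_0$ in a path, such that no other face meets two of them.
2. There are a face $\Phi$, possibly equal to $\Phi_0$, disjoint paths $L\subseteq\Phi$ and $L'\subseteq\Phi_0$, and $M$ sets $P_i$. Each of these sets meets $L$, has a root in $L'$, and meets $\Phi\cup\Phi_0$ only in $L\cup L'$.

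Delete one edge of the cycle $\Phi_0$. The *span* of $P_i$ is the shortest subpath of what remains that contains $P_i\cap\Phi_0$. Either many spans share a vertex, or many are disjoint. A shared vertex splits the path into two parts and gives case 2. If the spans are disjoint, add each span to its set $P_i$. If another face now meets at least $M'=M+2$ sets, discard those containing one of its at most two vertices on $\Phi_0$. This again gives case 2.

Otherwise, suppose there are $n$ sets, and that $m$ pairs of them meet a common face other than $\Phi_0$. As in the Clarkson–Shor method, keep each set independently with probability $1/M'$. For each of the $m$ pairs, the probability that it is kept and no other set meeting its face is kept is at least $1/(3M'^2)$. The pairs for which this happens form a graph of genus at most $g$. Hence $m/(3M'^2)\le3(n/M'+g)$. Thus $m=O(n)$, and Turán's theorem gives case 1.

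*Case 1.* Fix $i$, and form an auxiliary multigraph whose vertices are the edges leaving $P_i$. For each face $\Psi\ne\Phi_0$ meeting $P_i$, every component of $\Psi-P_i$ joins two leaving edges; make it an auxiliary edge. The two leaving edges on $\Phi_0$ have degree one, and all others have degree two. So those two lie in the same component.

This gives a detour around $P_i$ that avoids all $t$ sets. The detours and the rest of $\Phi_0$ form a connected hub adjacent to every $P_i$. Observation 1 adds $D_i$ to $P_i$, and $z$ is the second hub.

*Case 2.* Choose a shortest $L$–$L'$ path $Q_i$ in each $P_i$, and number the paths along $L$. Contracting $L$ and $L'$ turns them into $M$ parallel edges. By Euler's formula, at least $M-2g$ regions of this subgraph are discs bounded by two of the edges. At most two regions contain $\Phi$ or $\Phi_0$.

So, for all but $O(g+1)$ indices $i$, the two regions beside $Q_i$ form a closed disc $\Delta_i$ containing neither face. Its boundary consists of $Q_{i-1}$, $Q_{i+1}$ and subpaths of $L$ and $L'$. Choose $t\ge2$ such indices, pairwise at distance at least three, for which $D_i$ does not fit $\Phi$. Their discs are disjoint.

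An edge can leave $\Delta_i$ only at $Q_{i-1}$ or $Q_{i+1}$. Hence $P_i\subseteq\Delta_i$. Let $B_i$ be the set of vertices in $\Delta_i$ outside $L$. It contains a root and a foot of $D_i$ not on $\Phi$. It is adjacent to $L$ through $Q_{i-1}$.

The set $B_i$ is also connected. Indeed, the boundary of $\Delta_i$ outside $L$ is a path containing all vertices of $B_i\cap\Phi$. Every other vertex of $B_i$ reaches this path within $B_i$, because $H-V(\Phi)$ is connected and has a vertex outside $\Delta_i$.

Apply Observation 1 to the hub $L$ and the sets $B_i$, with the following change. If $D_i$ has at most one foot in $L$, give it to $B_i$. Otherwise its feet are $b,b'\in L$ and $a\in B_i$. Since $D_i$ does not fit $\Phi$, there are disjoint $z$–$a$ and $b$–$b'$ paths as in the definition. In place of $D_i$, add the interior of the first path to $B_i$ and the interior of the second to the hub. We obtain a rooted $K_{2,t}$ with second hub $z$. ■

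### 5.3 Restoring the deleted vertices

**Proof of Proposition 9.** We construct a bounded set $S\subseteq Z\cup U$. Start with $Z$ and the feet of all bridges containing roots.

*Assigning bridges to faces.* For each $z$, take a maximal linked family of $z$-bridges of which no three fit a common face. It has fewer than $N$ members. Let $\mathcal F_z$ be the set of faces fitted by two members. A bridge with at least two feet fits at most four faces, and two distinct vertices share at most two faces. So $|\mathcal F_z|\le4N^2$.

By maximality, every $z$-bridge fitting no face of $\mathcal F_z$ is spanned by the family. By Menger's theorem, fewer than $N$ vertices of the contracted graph separate all these bridges from the roots in $U$. Add these vertices to $S$, replacing any contracted bridge by its feet.

For distinct $z,z'\in Z$, there cannot be $t$ linked bridges adjacent to both. Separate all such bridges from the roots in the same way.

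Let $\mathcal F$ consist of the root faces and the faces in the sets $\mathcal F_z$. Add to $S$ one vertex of each face in $\mathcal F$, and all three vertices if the face is a triangle. Assign each $z$-bridge that has no other neighbour in $Z$ and fits a face of $\mathcal F_z$ to one such face, with *colour* $z$. Ignore it if it has three feet on that face, since all its neighbours are then in $S$. Otherwise it *sits* at the vertex or edge formed by its feet on the face.

*Assigning marked edges.* At most $k$ marked edges join a given $z\in Z$ to $U$. For each root face $\Phi$, at most $k$ marked edges join $\Phi$ to the connected graph $H-V(\Phi)$, by Observation 1. Since faces are induced, all but a bounded number of marked edges with an end in $U$ and no end in a bridge lie on root faces. Assign each edge lying on a root face to one such face, with colour $\rho$.

*Separating colours.* Fix $\Phi\in\mathcal F$ and two colours. Remove from $\Phi$ one vertex of $S$. Consider the subpaths that carry both colours at their vertices and edges. By the min–max theorem for intervals, there are disjoint such subpaths $M_1,\dots,M_m$ and vertices $y_j\in M_j$ such that every such subpath contains some $y_j$.

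If the colours are $z$ and $\rho$, then $m<t$. Otherwise Observation 1 would give a rooted $K_{2,t}$ with hubs $z$ and $H-V(\Phi)$. Add the $y_j$ to $S$.

If the colours are $z,z'\in Z$, suppose that $H$ has $n$ disjoint paths from vertices $y_j$ to roots. The incidence graph between these paths and the corresponding subpaths $M_j$ has genus at most $g$: contract the paths, and place a new vertex inside $\Phi$ beside each $M_j$. It therefore has $O(n+g)$ edges. If $n$ is large, there are $t$ indices such that the path from $y_i$ misses $M_j$ whenever $i\ne j$. Uniting each path with its own $M_j$ and applying Observation 1 gives a rooted $K_{2,t}$ with hubs $z,z'$. Hence $n$ is bounded. Add to $S$ a bounded set separating the $y_j$ from the roots in $H$. This completes the construction of $S$.

*The embedding.* Let $K$ be a heavy component of $G-S$. If it has no root, $E(K)$ is unmarked. Otherwise its roots lie in $U$, because each bridge containing a root is a non-heavy component of $G-S$. Hence every bridge in $K$ that has a neighbour in $Z$ has been assigned to a face.

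The set $S$ cuts the faces of $\mathcal F$ into a bounded number of paths, which we call segments. Each segment lies in one component of $G-S$. A segment in $K$ contains no $y_j$, so it carries at most one colour.

We draw $E(K)$ using the embedding of $H$. Group the bridges with no neighbour in $Z$ into patches according to their feet. Draw their stars beside the corresponding vertex or edge, or inside the corresponding triangle. Beside an assigned marked edge, use the side opposite to its assigned face.

For each segment in $K$ that carries a colour, place a separate copy of the vertex $z$ or $\rho$ inside its face. Join a copy of $\rho$ to the midpoints of its marked edges. For a copy of $z$, the bridges with the same one or two feet form a patch with at most three terminals. Draw its star between the segment and the copy.

An assigned bridge with three feet $a,b,b'$ is the only bridge on this triangle, and $bb'\notin E$. Join the triangle across $bb'$ to the sector between $b$, $b'$ and the copy of $z$. Draw the bridge in the resulting disc, using Theorem C.

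There remain the bounded number of edges of faces in $\mathcal F$ that have an end in $S$. A three-footed bridge sitting at such an edge is drawn in the same way, with its own copy of $z$. Everything else sitting there amounts to one star per colour or one edge to $\rho$. Add these stars and edges, and the unassigned marked edges with their edges to $\rho$. Finally, identify the copies of each $z$, and those of $\rho$.

We have made a bounded number of edge additions and identifications, so the genus remains bounded. Every step used to construct $S$ and the patches takes polynomial time. ■

## 6 Optimization and compact linear programming formulations

**Proposition 12** *For fixed $k$, the list problem can be solved in polynomial time when $\beta\le k$.*

**Proof.** Suppose first that $G$ is simple and 3-connected, and take $c$ from Proposition 9. We use the balanced-separator recursion familiar from treewidth algorithms. Given a nonempty set $K$ with $|N(K)|\le2c+2$, we compute the table of $E(K)$ over $X=N(K)$. The call $K=V$ solves the problem.

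Apply Proposition 9 to $X$, choose $v\in K$, and let $S^+=S\cup X\cup\{v\}$. Let $K'$ be a component of $G[K]-S^+$.

If $K'$ lies in a non-heavy component of $G-S$, then
$$|N(K')|\le c+1+|X|/2\le2c+2,$$
and we compute its table recursively.

Otherwise $E(K')$ is contained in an unmarked or $c$-flat network. Give the additional edges of that network the interval $[0,0]$, and the additional vertices demand zero. Each table entry is then computed by linear programming or by Proposition 6.

The remaining edges of $E(K)$ have both ends in $S^+$. Combine their tables and those of the sets $E(K')$ over $S^+$, using (5). Finally, impose the demands at $K\cap S^+$. Recursive calls concern disjoint subsets of $K\setminus\{v\}$, so there are at most $|V|$ calls in total.

For general $G$, the blocks are independent, since flow balance determines what passes through each cut vertex. Tutte's decomposition writes each block with at least three edges as a tree of 2-sums of simple 3-connected graphs and three-edge graphs. Process this tree from the leaves upwards.

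A virtual edge represents an edge set $A$ with two boundary vertices. By Lemma 5, $h_A$ is a step function of one flow value. Its value at a breakpoint is no larger than its values on the adjacent intervals. Move the interior demand of $A$ to one boundary vertex. Then $A$ can be replaced by one edge whose list consists of the breakpoints and the closed intervals between them, omitting those of infinite cost. The list has size polynomial in the *original* input, since Lemma 5 is applied to the original edge set.

Mark this edge if $A$ contains a marked edge; otherwise it has a single interval. By 2-connectivity, $A$ has a path between its boundary vertices through any prescribed edge. Hence each piece of the decomposition has bond number at most $k$. Keep the virtual edge towards the parent unmarked, with interval $[0,0]$. Each entry of the next table is now an instance on a 3-connected graph or on a graph with at most three edges. ■

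**Proof of Theorem 1.** Proposition 12 gives the algorithm. For the formulation, assume $Y^{PFC}\neq\emptyset$, and let $\operatorname{opt}(f)=\min\{f^\top y:y\in Y^{PFC}\}$ for $f\in\mathbb R^F$.

The decompositions, cells, search trees and sets $L_\Phi$ do not depend on $f$. Neither does the set of table entries that are infinite. So $\operatorname{opt}(f)$ is computed by a polynomial-size circuit with three kinds of gates: sums, minima, and the linear programs in the proof of Proposition 6.

Each gate minimizes a linear function of its inputs over a fixed polytope of nonnegative weights, and this polytope has a polynomial-size formulation. For the last kind of gate, the weights are the differences between consecutive variables $z_{\Phi,\lambda}$. Thus every gate is nondecreasing in its inputs. By linear programming duality, the condition that a variable is at most the value of a gate has a polynomial-size linear description.

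Imposing this condition at every gate gives a polynomial-size extended formulation of
$$\{(f,\eta):\eta\le\operatorname{opt}(f)\}.$$
This is the cone of valid inequalities of $\operatorname{conv}(Y^{PFC})$. Dualizing once more, as in Martin [Mar91], gives the required formulation. ■

## 7 Conclusion

On minor-closed classes of networks, pure fixed-charge flow has polynomial-size formulations exactly when the single-node flow relaxations defined by bonds have a bounded number of binary variables. Unless P = NP, the same condition characterizes polynomial solvability. Since the algorithm accepts lists of intervals, it also covers undirected links, minimum lot sizes and explicit menus of capacities.

Three questions remain. The first is whether the running time can be reduced to $n^{O(k)}$, where $n$ is the input length. The second is whether the problem with unit costs is pseudo-polynomially solvable for every fixed bond number; Proposition 3 shows only weak NP-hardness. The third is to project the formulation of Section 6, and so obtain explicit inequalities that play the role of the path-modular inequalities for these networks.

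## References

[AFJ+25] M. Aprile, S. Fiorini, G. Joret, S. Kober, M.T. Seweryn, S. Weltge, and Y. Yuditsky. Integer programs with nearly totally unimodular matrices: the cographic case. In *Proceedings of SODA*, 2025. arXiv:2407.09477.

[AVV17] G. Angulo and M. Van Vyve. Fixed-charge transportation problems on trees. *Operations Research Letters*, 45, 2017.

[BM02] T. Böhme and B. Mohar. Labeled $K_{2,t}$ minors in plane graphs. *Journal of Combinatorial Theory, Series B*, 84, 2002.

[CDSEW09] M. Conforti, M. Di Summa, F. Eisenbrand, and L.A. Wolsey. Network formulations of mixed-integer programs. *Mathematics of Operations Research*, 34, 2009.

[CEN12] E.W. Chambers, J. Erickson, and A. Nayyeri. Homology flows, cohomology cuts. *SIAM Journal on Computing*, 41, 2012.

[CFLP00] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA*, 2000.

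[FKS+25] S. Fiorini, S. Kober, M.T. Seweryn, A. Shantanam, and Y. Yuditsky. Face covers and rooted minors in bounded genus graphs. arXiv preprint, 2025.

[Has81] R. Hassin. Maximum flow in $(s,t)$ planar networks. *Information Processing Letters*, 13, 1981.

[HN94] D.S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing*, 23, 1994.

[KTW18] K. Kawarabayashi, R. Thomas, and P. Wollan. A new proof of the flat wall theorem. *Journal of Combinatorial Theory, Series B*, 129, 2018.

[Mar91] R.K. Martin. Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters*, 10, 1991.

[Moh99] B. Mohar. A linear time algorithm for embedding graphs in an arbitrary surface. *SIAM Journal on Discrete Mathematics*, 12, 1999.

[MT01] B. Mohar and C. Thomassen. *Graphs on Surfaces*. Johns Hopkins University Press, 2001.

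[PvRW85] M.W. Padberg, T.J. van Roy, and L.A. Wolsey. Valid linear inequalities for fixed charge problems. *Operations Research*, 33, 1985.

[PVV13] S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41, 2013.

[RS90] N. Robertson and P.D. Seymour. Graph minors IX: Disjoint crossed paths. *Journal of Combinatorial Theory, Series B*, 49, 1990.

[VV13] M. Van Vyve. Fixed-charge transportation on a path: optimization, LP formulations and separation. *Mathematical Programming*, 142:371–395, 2013. Also CORE Discussion Paper 2010/68.

[Zam26] G. Zambelli. Mixed-integer dual network problems are solvable in strongly polynomial time. arXiv:2611.14045, 2026.
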